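\documentclass[11pt, onecolumn, a4paper]{article}
\usepackage{amssymb, amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{How Much Flow State Rate-Based Shaping Needs\\ for Bounded Latency in FIFO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interleaved shaping gives Time-Sensitive Networking (TSN) and Deterministic Networking (DetNet) a latency bound in every topology. It avoids per-flow queues, but it keeps one shaper state per flow. Shaping a whole aggregate with a single state is known to work in sink trees. In this paper, we determine, up to constants, how much state is needed in general topologies. We consider one class of token-bucket flows on constant-rate FIFO links, with load at most $u$, at most $H$ hops per route, and at most $n$ flows per pair of input and output links. Each pair has $K$ rate-based shaper states, each of which lets its flows through at no less than their total reserved rate. The grouping of flows and all shaper parameters may be optimized for the given network. Let $z=u\min\{H,n/K\}$. We prove that in some networks every such configuration has a worst-case latency of at least $c\exp(cz)$ times the per-flow bound, where $c>0$ is an absolute constant. If $K\le cz$, no topology-independent bound exists. Conversely, if $K\ge\max\{2,24z\}$, Length Rate Quotient (LRQ) shapers with one queue per state achieve $24\exp(14z)$ times the per-flow bound in every network. Hence a topology-independent bound needs $\Theta(1+\min\{uH,\sqrt{un}\})$ states. In particular, per-input-link shaping has no such bound at any positive load once $H$ and $n$ exceed a large constant times $1/u$.
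\end{abstract}

{\bf Keywords:} Flow Aggregation; Interleaved Shaping; Length Rate Quotient (LRQ); Asynchronous Traffic Shaping; Time-Sensitive Networking (TSN); Deterministic Networking (DetNet); Lower Bounds

\section{Introduction}\label{sec-1}

A flow that shares a FIFO queue with other flows leaves it burstier than it entered, and the effect compounds from hop to hop. Specht and Samii \cite{ECRTS16} stopped this growth with interleaved shaping, which restores the traffic constraint of every flow at every hop using one queue per input link. Since this shaping does not add to the worst-case delay of the preceding FIFO system \cite{ECRTS16, LeBoudec18}, the end-to-end (e2e) latency is linear in the hop count in any topology. The method underlies Asynchronous Traffic Shaping in TSN \cite{Qcr} and is used in DetNet \cite{RFC9320}.

An interleaved shaper must still store and update a state for each flow. A natural way to reduce this cost is to let several flows share a state. Jiang \cite{Jiang21} compares three approaches on the same node structure: one state per flow (Approach~1), one per route (Approach~2), and a single Length Rate Quotient (LRQ) state per input link (Approach~3). In that comparison, the approaches with less state have the better delay bounds, but those bounds are proved only for sink trees, where flows never separate after merging. Shaping of port-based aggregates has also been proposed for large DetNet networks \cite{Joung}. This leaves a basic question: how much state does shaping need if its guarantee is to hold in every topology?

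This paper answers the question up to constants, for one traffic class on constant-rate FIFO links. The answer covers all {\em rate-based} shapers (Definition~\ref{def-rb}), which include LRQ and token-bucket shapers, interleaved or not. Suppose that the load is at most $u$, that routes have at most $H$ hops, and that each pair of input and output links has at most $n$ flows and $K$ states. The outcome is governed by
\begin{equation}\label{eq-z}
z=u\cdot\min\{H,\ n/K\}.
\end{equation}
When $K\ge\max\{2,24z\}$, the best topology-independent latency bound is $\exp(\Theta(z))$ times that of Approach~1, up to constant factors. When $K$ is below a small constant times $z$, there is no such bound.

The closest earlier result is that of Charny and Le Boudec \cite{CB00}; see also \cite{Bennett02}. Without reshaping, FIFO networks have a topology-independent bound if $u<1/(H-1)$, and above this load there are networks with arbitrarily large delay. Andrews \cite{Andrews09} showed that such networks can be unstable at any positive load. Negative results are also known for particular shapers in particular settings \cite{Maile23, TL23}. On the positive side, Thomas, Le Boudec and Mifdaoui \cite{TLM19} place regulators at selected ports to break cyclic dependencies, and Zhang, Duan and Hou \cite{ZDH01} trade delay and load against time stamp bits in packet headers. To our knowledge, no earlier lower bound holds against a designer who sees the network and then chooses the aggregates and their shapers at every hop.

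This freedom of the designer is the main difficulty. As in \cite{CB00, Bennett02}, we delay a flow by bursts that are themselves built recursively upstream. However, the traffic cannot be written down in advance, because it has to depend on the shapers. We therefore test each shaper with a burst. A shaper that holds the burst delays the other flows in its queue, and many shapers that pass their bursts together block the link. A counting argument then shows that few states cannot undo the damage often enough.

The paper proceeds as follows. Section~\ref{sec-2} gives the model, and Section~\ref{sec-3} the main theorem and its consequences. Section~\ref{sec-4} presents the configuration that attains the upper bound. Section~\ref{sec-5} develops the lower bounds. Section~\ref{sec-6} discusses the scope of the results, and Section~\ref{sec-7} concludes. Proofs are in the appendices.

\section{The Model and Preliminaries}\label{sec-2}

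\subsection{Notation}

A network is a finite directed graph with a finite set of flows. Link $e$ has capacity $C_e$. Each flow $f$ follows a fixed directed path of at most $H$ links. Its $i$-th {\em hop} is its $i$-th link together with the queues in front of that link. Buffers are unlimited and initially empty, and propagation and processing delays are ignored.

At its source, $f$ is $(\sigma^f,\rho^f)$-constrained: it emits at most $\sigma^f+\rho^f t$ bits in any interval of length $t$. Its packets have length at most $l^{f,max}\le\sigma^f$. We write $\tau=\max_f\sigma^f/\rho^f$. For a set $G$ of flows, $\rho^G$ is its total rate and $l^{G,max}$ its largest packet length. The flows on each link $e$ have total rate at most $uC_e$, where $0<u\le1$.

A {\em turn} is a pair of an input link and an output link of a node. At most $n$ flows use any turn. Each flow enters the network through a port of its own. This port and the first link of the flow form an {\em access turn}, which carries only that flow.

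\subsection{Rate-Based Shaping}

We use the node structure of \cite{ECRTS16, Jiang21}, extended to allow several shaping queues per turn. A {\em configuration} partitions the flows of each turn into {\em contexts}. A context is a nonempty set of flows that share one shaper state. The partitions in different turns are unrelated. Each context is attached to a FIFO {\em shaping queue} of its turn, and several contexts may be attached to the same queue. The $j$-th packet of a shaping queue, which arrives at time $a^j$, is released at
\begin{equation}\label{eq-is}
d^j=\max\{a^j,\ d^{j-1},\ E^j\},
\end{equation}
where $E^j$ is its eligibility time and $d^0=-\infty$. Released packets join the FIFO {\em link queue} of the output link $e$, which is served at rate $C_e$. Simultaneous releases from different queues are ordered by a fixed ranking of the queues.

\begin{definition}\label{def-rb}
A configuration is {\em rate-based} if every shaping queue satisfies the following.
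\begin{itemize}
\item[(R1)] $E^j$ is determined by the arrival times, lengths and flow identities of packets $1,\dots,j$ of the queue. Shifting all these times by a constant shifts $E^j$ by the same constant.
\item[(R2)] If packet $j$ is the first of its context $G$, then $E^j\le a^j$. Otherwise $E^j\le d^{j'}+l^{G,max}/\rho^G$, where $j'$ is the previous packet of $G$.
\end{itemize}
\end{definition}

An LRQ context of rate $r$ uses $E^j=d^{j'}+l^{j'}/r$, where $l^{j'}$ is the length of packet $j'$. It is rate-based if $r\ge\rho^G$. The same holds for one or several initially full token buckets with rates at least $\rho^G$ and sizes at least $l^{G,max}$, and for the absence of shaping. An LRQ or bucket rate below $\rho^G$ is of no use, since the sources can then overload the shaper. We do not require the shaping rates at a link to sum to at most its capacity.

\subsection{Delay Bounds for Single Elements}

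The following facts are standard; see \cite{NetCal} and \cite[Section 4.1]{Jiang21}.

\begin{proposition}\label{pp-1}
(a) A FIFO link of rate $r$, or an LRQ context of rate $r$ with a queue of its own, delays $(\sigma,\rho)$-constrained traffic by at most $\sigma/r$ if $\rho\le r$.
(b) The output of an LRQ context $G$ of rate $r$ is $(l^{G,max},r)$-constrained.
(c) A $(\sigma,\rho)$-constrained flow whose packets are delayed by at most $x$ becomes $(\sigma+\rho x,\rho)$-constrained.
\end{proposition}

\section{The Trade-off Between State and Latency}\label{sec-3}

\begin{definition}
For a network with parameters $n,H,u$, take the infimum of the worst-case e2e latency over all rate-based configurations with at most $K$ contexts per turn, and divide it by $\tau$. The supremum of this value over all such networks is denoted by $T(n,K,H,u)$.
\end{definition}

Thus $T\tau$ is the best latency bound that can be promised in every topology with $K$ states. Approach~1 has $K=n$ and costs at most $u\tau$ per hop \cite{ECRTS16, Jiang21}. One flow with unit packets and $\sigma^f=\rho^f=1$, on a line of $H$ links of capacity $1/u$, has latency at least $Hu$. Hence $T(n,n,H,u)=Hu$. Approach~3 has $K=1$.

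\begin{theorem}\label{th-main}
There is an absolute constant $c\in(0,1)$ with the following property. Let $1\le K\le n$, $H\ge1$ and $0<u\le1$, and let $z$ be given by (\ref{eq-z}).
\begin{itemize}
\item[(i)] If $K\ge\max\{2,24z\}$, then $T(n,K,H,u)\le 24\,Hu\exp(14z)$.
\item[(ii)] In all cases, $T(n,K,H,u)\ge c\,Hu\exp(cz)$.
\item[(iii)] If $K\le cz$, then $T(n,K,H,u)=\infty$.
\end{itemize}
\end{theorem}

The proofs give some additional information. Part (i) uses only LRQ contexts, each with its own queue. Parts (ii) and (iii) use identical flows with unit packets, evenly spaced at the source and routed on unique shortest paths. They remain true if $K$ limits only the {\em average} number of contexts in the non-access turns. They therefore also cover the deployment of per-flow shaping at a subset of the ports. If configurations are restricted to one shaping queue per turn, as in \cite{ECRTS16, Jiang21}, they hold even in networks whose links all have the same capacity and load.

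\begin{corollary}\label{cor-1}
(Per-Input-Link Shaping) Let $0<u\le1$ and $H,n\ge1/(cu)$. For every $\Lambda$, there is a network with these parameters, identical links and identical flows, in which every rate-based configuration with one context per turn has worst-case latency above $\Lambda\tau$.
\end{corollary}

Without any reshaping, a bound exists for $H<1+1/u$ \cite{CB00}. So, for general topologies and large $n$, Approach~3 extends the admissible hop count by at most a constant factor, however its rates are chosen.

\begin{corollary}\label{cor-2}
(Required State) With absolute implied constants, the following hold.
\begin{itemize}
\item[(a)] The least $K$ with $T<\infty$ is $\Theta(1+\min\{uH,\sqrt{un}\})$.
\item[(b)] There are absolute constants $R_0,c_0>0$ such that, if $R\ge R_0$ and $\ln R\le c_0\min\{uH,\sqrt{un}\}$, the least $K$ with $T\le R\cdot Hu$ is $\Theta(un/\ln R)$.
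\end{itemize}
\end{corollary}

In the range of part (b) and at a fixed load, accepting $R$ times the latency of per-flow shaping thus saves only a factor $\Theta(\ln R)$ in state.

\section{Achieving Bounded Latency with Few Contexts}\label{sec-4}

Half of the contexts are used to restore individual flows from time to time. The other half separate the remaining flows by the number of hops since they were last restored. Classes based on hop counts go back to deadlock avoidance \cite{MS80}, and occasional reshaping is used in \cite{TLM19}. Here, the two have to be arranged so that no turn exceeds its budget.

Let $K\ge\max\{2,24z\}$, and put
$$
q=\max\left\{\left\lceil\frac{n}{\lfloor K/2\rfloor}\right\rceil,\left\lceil\frac1{4u}\right\rceil\right\},\qquad \omega=\left\lceil\frac1{2u}\right\rceil .
$$
Divide each route, from its start, into blocks of $q$ hops and a remainder of fewer than $q$ hops. In each block, one hop will be chosen as a {\em reset hop}. A {\em run} is a maximal sequence of consecutive hops of a flow that are not reset hops. The $a$-th hop of a run has {\em class} $\lceil a/\omega\rceil$.

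\begin{lemma}\label{lm-place}
(Placement) The reset hops can be chosen so that each turn is a reset hop of at most $\lfloor K/2\rfloor$ flows. All classes are then at most $\lceil12z\rceil\le\lceil K/2\rceil$.
\end{lemma}

In each turn, a flow $f$ at a reset hop gets its own LRQ context of rate $\rho^f$. The other flows form one LRQ context $G$ per class, of rate $\rho^G/u$. Each context has its own queue. This configuration has at most $K$ contexts per turn and is found by one bipartite matching. Appendix~\ref{app-upper} shows that it attains Theorem~\ref{th-main}(i).

\section{Limits of Rate-Based Shaping}\label{sec-5}

In this section, packets have unit length and $\sigma^f=\rho^f=1$, so that $\tau=1$. We assume that $n\ge1200K$ and that $n$ exceeds a large absolute constant. Fix an integer $h\ge2$ with $2h\le H$ and a target latency $\Lambda>0$. Put
$$
\lambda=1000/u,\qquad P=\lfloor\Lambda\rfloor+1,\qquad t^*=1000hP,\qquad \gamma=10h(t^*+2).
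$$

\subsection{The Network}\label{sec-net}

For every prime $p\equiv1\pmod 4$, there are $(p+1)$-regular bipartite graphs of arbitrarily large girth whose biadjacency matrix has second singular value at most $2\sqrt p$ \cite{LPS88}. For large $n$, the prime number theorem for arithmetic progressions gives such a prime with $D=p+1\in[2n,4n]$. Take one of these graphs with girth at least $\gamma$. Call its sides $U$ and $V$, each of size $N$.

By K\"onig's theorem, the graph is a union of $D$ disjoint perfect matchings. Direct $n$ of them from $U$ to $V$. These are the {\em fast links}, of capacity $C'=3\lambda n^2P^2$. Direct another $n$ from $V$ to $U$. These are the {\em slow links}, of capacity $n^2/u$. Delete the other edges. Both capacities are at least $n\lambda$.

For each turn $(e,e')$, choose a bijection $\pi_{e,e'}$ from the $n$ links that can precede $e$ to the $n$ links that can follow $e'$. The map
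$$
(e_0,e,e')\mapsto(e,e',\pi_{e,e'}(e_0))
$$
permutes the directed paths of three links. Its cycles are closed walks, of length at least $\gamma$, which together contain each such path exactly once. Cut each closed walk into routes of $2h$ links and at most one shorter route, all beginning with a fast link. Put one flow on each route. The flows with $2h$ links are called {\em full}.

Each link carries $n^2$ flows and each turn at most $n$, so the load is at most $u$. By the girth, each route is the unique shortest path between its ends. No two flows share three consecutive links. Thus two flows of one turn have neither a common previous link nor a common next link.

The hop of $f$ on its $k$-th slow link, which is its hop $2k$, is called the {\em visit} $(f,k)$. There are $S=n^3N$ visits and $2n^2N$ non-access turns.

For the rest of the section, fix a rate-based configuration with at most $2Kn^2N$ contexts in the non-access turns, and {\em suppose that its worst-case latency is at most $\Lambda$}. We derive a contradiction for suitable $h$ and $\Lambda$. Let $m_{f,i}$ be the number of flows in the context of $f$ at its hop $i$. Note that $m_{f,1}=1$.

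\subsection{Obstacles and Bursts}

A {\em pattern} is a finite set of emissions that are at least one time unit apart within each flow. The flows that emit are {\em active}. By (R1), patterns may be shifted in time, so we allow negative times.

\begin{definition}\label{def-ob}
Let $f$ have links $e_1,e_2,\dots$. An {\em obstacle} of level $t$ and wait $W$ for the visit $(f,k)$ is a pattern in which $f$ is not active and which satisfies the following.
\begin{itemize}
\item[(O1)] The first link of each active flow begins a directed path of at most $2ht$ links that ends with $e_{2k}$ and avoids $e_{2k-2}$. No active flow uses $e_{2k+1}$. Conditions on links that do not exist are void.
\item[(O2)] Suppose that any packets of $f$ are added to the link queue of $e_{2k-1}$, the first one at time $0$. Then they are behind all other packets in that queue, in the shaping queue of $f$ at hop $2k$, and in the link queue of $e_{2k}$. The first one waits at least $W$ at hop $2k$ before its transmission begins.
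\end{itemize}
\end{definition}

The empty pattern is an obstacle of level $0$ and wait $0$. Given waits $W_{f,k}\ge0$, define
\begin{equation}\label{eq-B}
w_f(i,k)=\sum_{j:\ i<2j<2k}W_{f,j},\qquad
B_{f,k}=1+\min_{i<2k,\ m_{f,i}<\lambda}\big\lfloor m_{f,i}\,w_f(i,k)\big\rfloor .
\end{equation}
The minimum always includes $i=1$. The number $B_{f,k}$ is the size of a burst that $f$ can bring to its $k$-th visit. A small context at hop $i$ spreads the packets of $f$, and the waits after hop $i$ let them bunch up again.

\begin{lemma}\label{lm-del}
(Delivery) Suppose that each visit $(f,j)$ of $f$ has an obstacle of level $t\le t^*$ and wait $W_{f,j}$.
\begin{itemize}
\item[(a)] We have $\sum_jW_{f,j}\le\Lambda$, and hence $B_{f,k}\le P$ for all $k$.
\item[(b)] The obstacles with $j<k$ can be shifted and superposed so that the following holds for every integer $1\le X\le B_{f,k}$. If $f$ emits at times $0,\dots,X-1$, these packets reach the link queue of $e_{2k-1}$ within an interval of length $(X-1)/\lambda$. The arrival time of each packet does not depend on $X$, and no other active flow uses $e_{2k-1}$.
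\end{itemize}
\end{lemma}

We call the pattern in (b) a {\em delivery} of $X$ packets. Lemma~\ref{lm-del} converts waits into bursts. The next lemma converts bursts into waits, whatever the shapers do with them.

\begin{lemma}\label{lm-amp}
(Amplification) Suppose that all visits have obstacles of level $t<t^*$, and define $B$ from their waits by (\ref{eq-B}). Let $e$ be a slow link with at most $n^2/24$ contexts in front of it. Then at least $n^2/24$ visits $(f,k)$ on $e$, called {\em productive}, have an obstacle of level $t+1$ and wait $X_{f,k}/\lambda$, for some integer $X_{f,k}\ge B_{f,k}$. In a turn with $K'$ contexts, the numbers $X_{f,k}$ take at most $2K'$ different values.
\end{lemma}

\subsection{Exponential Latency}

We apply the two lemmas in alternation until the bursts have almost stopped growing. This gives the following result, in which
$$
\kappa=1+2000Kh/n .
$$

\begin{lemma}\label{lm-typ}
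(Typical Flows) There are a set of productive visits with positive integers $X_{f,k}$, taking at most $2K'$ values in a turn with $K'$ contexts, and at least $S/(100h)$ full flows, called {\em typical}, with the following properties. For each typical $f$, writing $X_k=X_{f,k}$, there are positive integers $B_1,\dots,B_h$ such that:
\begin{itemize}
\item[(a)] at least $h/50$ visits of $f$ are productive, and they satisfy $X_k\ge B_k$ and $\sum X_k\le\lambda\Lambda$;
\item[(b)] for each $\theta\ge1$, at most $3\lambda\kappa$ productive visits of $f$ have both $B_k\le2\theta$ and $X_k\ge\theta$;
\item[(c)] $B_{k+1}<B_k$ holds for at most $\lambda\kappa$ indices $k$.
\end{itemize}
\end{lemma}

By (a) and (b), a typical flow has only $O(\kappa/u)$ productive visits with bursts in any range $[\theta,2\theta]$. Since it has $\Omega(h)$ productive visits, its burst must double $\Omega(uh/\kappa)$ times. With $h=\lfloor H/2\rfloor$, this gives Theorem~\ref{th-main}(ii), for any choice of the bijections.

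\subsection{Unbounded Latency}

Each value $X_{f,k}$ is one of the few values available in its turn. Along a typical route, these values must follow a burst size that mostly increases. We now choose the routes so that no assignment of a few values to each turn can achieve this for many flows.

Let $A_1,\dots,A_b$ be sets of turns at the nodes of $V$. A directed walk $e_1,\dots,e_{2h}$ that begins with a fast link is {\em guided} by these sets if there are $\beta_1,\dots,\beta_h\in\{1,\dots,b\}$ such that, with $\beta_0=0$,
$$
\sum_{k=1}^h|\beta_k-\beta_{k-1}|\le h
\quad\text{and}\quad
\big|\{k:(e_{2k-1},e_{2k})\in A_{\beta_k}\}\big|\ge h/100 .
$$

\begin{lemma}\label{lm-mix}
(Mixing Routes) There is an absolute constant $\delta>0$, with $1/\delta$ an integer, such that the following holds for all sufficiently large $n$. If $b\le n/100$, the bijections can be chosen so that any sets $A_1,\dots,A_b$, each of size at most $\delta n^2N$, guide fewer than $S/(100h)$ full routes.
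\end{lemma}

When $K\le cz$, the quantiles of the values $X_{f,k}$ define sets that guide every typical route. This contradicts Lemma~\ref{lm-mix} for every $\Lambda$ and gives Theorem~\ref{th-main}(iii). The details are in Appendix~\ref{app-lower}.

\section{Discussion}\label{sec-6}

Table~\ref{tab-1} summarizes Theorem~\ref{th-main} for long routes. At low load, a large part of the per-flow state can be dropped at a constant cost in latency. Below about $un$ contexts the cost is exponential, and below a constant times $\sqrt{un}$ the guarantee is lost.

\begin{table}[ht]
\centering
\caption{Best topology-independent latency for $H\ge n$, in units of $\tau$}\label{tab-1}
\begin{tabular}{l|l}
\hline
Contexts per turn & $T(n,K,H,u)$\\ \hline\hline
$K=n$ (Approach 1) & $Hu$\\
$K\ge\max\{24,un\}$ & $\Theta(Hu)$\\
$\max\{2,\sqrt{24un}\}\le K\le un$ & $\Theta(Hu)\exp(\Theta(un/K))$\\
$K\le\sqrt{c\,un}$ & $\infty$\\ \hline
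\end{tabular}
\end{table}

The lower bounds concern guarantees that must hold in every topology. They do not conflict with the bounds for sink trees in \cite{Jiang21}, or with bounds computed for a particular network. As in \cite{CB00}, $T=\infty$ means that every target latency is exceeded in some network. It does not assert that a single finite network is unstable.

The constant $c$ that our proofs give is very small, so the lower bounds describe scaling and are not dimensioning rules. The networks are large, and their nodes have $n$ input and $n$ output links. When several shaping queues per turn are allowed, they use two link speeds with a large ratio. We have not determined where the threshold for finiteness lies between $cz$ and $\max\{2,24z\}$.

The theorem also shows what a mechanism must give up in order to do better with little state: (R1), (R2), or the node structure with one shaping stage per turn and one FIFO link queue. For example, jitter control \cite{VZF91} and core-stateless scheduling \cite{SZ99} read timing information from packet headers, and stop-and-go queuing \cite{Golestani90} releases packets according to a frame clock. Such mechanisms, and link schedulers with several priority levels, are not covered.

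\section{Conclusion}\label{sec-7}

For rate-based shaping in front of FIFO links, we have determined the trade-off between flow state and topology-independent latency, up to constant factors in the state, the latency and its exponent. A finite bound needs $\Theta(1+\min\{uH,\sqrt{un}\})$ contexts per turn. Above a constant multiple of this number, the cost of aggregation is exponential in $u\min\{H,n/K\}$, and plain LRQ shapers attain it. The need for a topology restriction in per-input-link shaping is therefore inherent and cannot be removed by tuning its parameters.

\appendix

\section{Proofs of Lemma \ref{lm-place} and Theorem \ref{th-main}(i)}\label{app-upper}

{\em Placement.} A block contains $q$ different turns, and a turn lies in at most $n$ blocks. Any $s$ blocks therefore contain at least $sq/n\ge s/\lfloor K/2\rfloor$ turns. Hall's theorem, applied with $\lfloor K/2\rfloor$ copies of each turn, gives the reset hops.

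A run has at most $\min\{H,2q-2\}$ hops. Since $\lfloor K/2\rfloor\ge K/3$, we have $2q-2\le\max\{6n/K,1/(2u)\}$. The length of a run divided by $\omega$ is thus at most $\max\{12z,1\}$. So every class is at most $\lceil12z\rceil$, which proves Lemma~\ref{lm-place}.

{\em Delay.} We use time stopping \cite{Cruz91}. A violation of the bound shows at a finite time, and by causality it persists if the sources are stopped then. It therefore suffices to consider finitely many packets. Let $\Delta_s<\infty$ be the largest delay of a packet at a hop of class $s$, or $0$ if there is none.

The shaping rates in front of a link $e$ sum to at most $C_e$. By Proposition~\ref{pp-1}(a,b), the delay in its link queue, including transmission, is at most $\sum_Gl^{G,max}/C_e\le u\tau$.

A flow $f$ is $(\sigma^f,\rho^f)$-constrained at its source and after the shaper of each reset hop. From the latest such point to a shaper of class $s$, it is delayed by at most
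$$
x_s=u\tau+\omega\sum_{s'<s}\Delta_{s'}+(\omega-1)\Delta_s .
$$
The input of a context $G$ of class $s$ is hence $(\rho^G(\tau+x_s),\rho^G)$-constrained, and its shaping delay is at most $u(\tau+x_s)$. Using $u\omega\le1$ and $u(\omega-1)\le1/2$, we obtain
$$
\Delta_s\le u(\tau+x_s)+u\tau\le3u\tau+\sum_{s'<s}\Delta_{s'}+\Delta_s/2 .
$$
By induction, $\Delta_s\le2u\tau\,3^s$. Thus $\Delta_s\le\Delta:=6u\tau\,3^{12z}$ for all classes.

A reset hop that follows a run of $a\ge0$ hops has shaping delay at most $\tau+u\tau+a\Delta$, and so total delay at most $3\tau+a\Delta$. A route has at most $H/q\le4Hu$ reset hops. Its e2e delay is therefore at most
$$
2H\Delta+12Hu\tau\le24Hu\tau\,3^{12z}\le24Hu\tau\exp(14z).
$$

\section{Proof of Lemma \ref{lm-del}}\label{app-del}

{\em Isolation.} We begin with an observation that is also used in Appendix~\ref{app-amp}. Take as root the head of the slow link under consideration. By (O1), all routes involved lie within distance $2h(t^*+2)=\gamma/5$ of the root, where the underlying graph is a tree. Call a link {\em inward} if it points toward the root. All active flows start on inward links. A route that takes any other link moves away from the root from then on. Since a queue has no effect on the queues that feed it, the traffic on an inward link depends only on the flows that start on it or upstream of it.

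{\em Superposition.} The flows of the obstacle for $(f,j)$ start on or upstream of $e_{2j}$, but not on or upstream of $e_{2j-2}$, and they do not use $e_{2j+1}$. Different obstacles of $f$ therefore have no flow and no inward link in common. Moreover, $f$ is the only active flow in its turn at each odd hop.

Let $f$ emit packet $p$ at time $p$, for $p=0,\dots,X-1$. For $j=1,2,\dots$ in order, shift the $j$-th obstacle so that its time origin is the arrival of packet $0$ at the link queue of $e_{2j-1}$. By (O2), the packets of $f$ are the last ones in each queue that they enter. By (R1), a packet of $f$ then affects neither the other flows nor the earlier packets of $f$.

If all obstacles of $f$ are used, packet $0$ is delayed by at least $\sum_jW_{f,j}$. This sum is therefore at most $\Lambda$, and the term $i=1$ in (\ref{eq-B}) gives $B_{f,k}\le P$. This proves (a). For (b), use only the obstacles with $j<k$. It remains to bound the length of the interval.

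{\em Spacing.} Let $y_p$ be the time by which packet $p$ follows packet $0$ at the input of a queue, and $y'_p$ the same at its output. Let $W\ge0$ be the wait of packet $0$ in that queue, excluding transmission. No other packet lies between two packets of $f$. Hence, by (\ref{eq-is}) and (R2) for a shaping queue, and directly for a link queue,
$$
y'_p\le\max\{y_p-W,\ y'_{p-1}+1/r\}\qquad(p\ge1).
$$
Here $r=m_{f,i}$ for the shaping queue of hop $i$, and $r$ is the capacity for a link queue. As $y'_0=0$, iteration gives
$$
y'_p\le\max\Big\{p/r,\ \max_{1\le p'\le p}\big[y_{p'}-W+(p-p')/r\big]\Big\}.
$$
Suppose that $y_p\le\max_s(p/r_s-v_s)$ for all $p\ge1$, with all $v_s\ge0$. The quantity $p'/r_s-v_s-W+(p-p')/r$ is at most $p/r$ if $r_s\ge r$, and at most $p/r_s-v_s-W$ otherwise. So
$$
y'_p\le\max\Big\{p/r,\ \max_s\,(p/r_s-v_s-W)\Big\}.
$$
In words, each queue adds a term $p/r$ and subtracts its wait from all earlier terms.

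At the source, $y_p=p=p/m_{f,1}$. All capacities are at least $\lambda$. At the input of the link queue of $e_{2k-1}$, we therefore have
$$
y_p\le\max\Big\{p/\lambda,\ \max_{i<2k,\ m_{f,i}<\lambda}\big[p/m_{f,i}-w_f(i,k)\big]\Big\}.
$$
For $p\le B_{f,k}-1$, the inner maximum is at most $0$ by (\ref{eq-B}). Thus $y_p\le p/\lambda$, as required.

\section{Proof of Lemma \ref{lm-amp}}\label{app-amp}

We identify the $n^2$ visits on $e$ with their flows. Two of these flows never have the same previous slow link. By isolation, their deliveries use disjoint sets of flows, and they can first meet on a fast link into the tail of $e$, or on $e$. For the same reason, a superposition of deliveries of flows $g\ne f$ satisfies (O1) for $f$ at level $t+1$, provided that no such $g$ has the same next link as $f$.

{\em Groups.} Split the $n$ links that leave the head of $e$ into two colors, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Give each flow the color of the link that follows $e$ in its closed walk. Each color has at least $n^2/3$ flows. A {\em group} is a nonempty set consisting of all flows of one color in one shaping queue in front of $e$. There are at most $n^2/12$ groups, so at most $n^2/12$ flows are alone in their group.

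Consider a group $\Gamma$ of size $m\ge2$. Call $\lfloor m/2\rfloor\ge m/3$ members with the largest values of $B$ its {\em blockers}. The other members, at least $m/2$ in number, are its {\em targets}. Let $X_\Gamma$ be the smallest value of $B$ among the blockers. Then $X_\Gamma\le P$, and every target has $B\le X_\Gamma$.

{\em The test.} Let each blocker of $\Gamma$ deliver $X_\Gamma$ packets to their common fast link, the first one at time $0$. All packets arrive there by time $(X_\Gamma-1)/\lambda$. Since $C'\ge n\lambda$, they have left the fast link by time $(2X_\Gamma-1)/\lambda$. Call $\Gamma$ {\em holding} if its shaping queue releases the last packet after time $3X_\Gamma/\lambda$, and {\em passing} otherwise.

{\em Case 1: holding groups contain at least $n^2/12$ flows.} Their targets, at least $n^2/24$ in number, are declared productive. A target $f\in\Gamma$ is given the value $X_\Gamma$.

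Add $f$ to the test of $\Gamma$, with its first packet reaching the fast link at time $(2X_\Gamma-1)/\lambda$. Its packets are behind all others on the fast link, hence in the common shaping queue, and hence in the link queue of $e$. The first one reaches the shaping queue by time $2X_\Gamma/\lambda$ and is released after time $3X_\Gamma/\lambda$. The blockers are in the same turn as $f$, so none has the same next link as $f$. After a time shift, the test is thus an obstacle with wait $X_\Gamma/\lambda$. A turn with $K'$ contexts has at most $2K'$ groups, which bounds the number of values.

{\em Case 2: holding groups contain fewer than $n^2/12$ flows.} For each color, the passing groups then contain at least $n^2/3-n^2/12-n^2/12=n^2/6$ flows. For each color, take a median of $X_\Gamma$ over its passing groups, weighted by size and chosen among these values. Name the colors so that color~1 has the larger median, and call this median $X$. The passing groups of color~1 with $X_\Gamma\ge X$ contain at least $n^2/12$ flows. So do the passing groups of color~2 with $X_\Gamma\le X$.

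The targets of the latter groups, at least $n^2/24$ in number, are declared productive with the single value $X$. Fix one of them, $f$. Its obstacle uses the passing groups of color~1 with $X_\Gamma\ge X$ that are not in the turn of $f$. These contain at least $n^2/12-n\ge n^2/24$ flows. Because of their color, none of these flows has the same next link as $f$.

In the test of such a group of size $m$, at least $mX_\Gamma/3$ packets are released during $[0,3X_\Gamma/\lambda]$. This interval is covered by at most $2X_\Gamma/X$ intervals of length $3X/\lambda$. One of them contains at least $mX/6$ releases. Delete from the test all packets that are released after the end of this interval. The deleted packets are the last ones of their flows, the last ones on the fast link, and the last ones in the shaping queue. By Lemma~\ref{lm-del}(b) and (R1), the other release times do not change. Now shift the test so that the chosen interval ends at time $-s_\Gamma$, for some $s_\Gamma\in(0,1/\lambda]$.

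The groups used have the same color, so they have different shaping queues. Before the link queue of $e$, their tests can therefore interact only on a shared fast link. Such a link carries at most $nP$ test packets, each transmitted in an interval of length $1/C'$. Choose the shifts one after another. The values of $s_\Gamma$ for which a transmission interval of $\Gamma$ meets one of an earlier test have measure at most $2(nP)^2/C'<1/\lambda$, and we avoid them. The busy periods of different tests on each fast link are then disjoint. So in the superposition, each test releases its packets exactly as it does alone.

Consequently, at least $n^2X/144$ packets join the link queue of $e$ during $[-4X/\lambda,0)$, and none joins it later. Let the first packet of $f$ reach its fast link at time $0$. No other active flow uses that link or the turn of $f$. By (R2), the packet reaches the link queue of $e$ at time $1/C'\le X/\lambda$, behind all other packets. It waits there for at least
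$$
\frac{n^2X}{144}\cdot\frac{u}{n^2}-\frac{5X}{\lambda}
=\Big(\frac{1000}{144}-5\Big)\frac X\lambda\ge\frac X\lambda .
$$
This proves (O2) and completes the proof.

{\em Remark.} If each turn has only one shaping queue, the groups used in Case~2 have different fast links, and any shifts $s_\Gamma$ will do. Only $C'\ge n\lambda$ is then needed. In that case we may take $C'=n^2/u$, so that all links have the same capacity and load.

\section{Proof of Lemma \ref{lm-typ}}

{\em Iteration.} Start with the empty obstacles and $W^0=0$. In step $t=0,\dots,t^*-1$, compute $B^t$ from $W^t$ by (\ref{eq-B}), and apply Lemma~\ref{lm-amp} to every slow link with at most $n^2/24$ contexts. For a productive visit, keep the better of its old and new obstacles, so that
$$
W^{t+1}_{f,k}=\max\{W^t_{f,k},\ X_{f,k}/\lambda\}.
$$
The other visits keep their obstacles. At most $48KN$ of the $nN$ slow links are skipped, which is a fraction of at most $1/25$. Each step therefore has at least $S/25$ productive visits.

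The integers $B^t_{f,k}$ are non-decreasing in $t$, and they lie in $[1,P]$ by Lemma~\ref{lm-del}(a). The vector $(B^t_{f,k})_k$ of a flow thus changes in fewer than $hP$ steps. As $t^*=1000hP$, there is a step $t$ in which the flows whose vectors change have at most $S/1000$ visits in total. Fix this step, with its productive visits and values $X_{f,k}$.

{\em Selection.} Put $\kappa_f=\sum_i1/m_{f,i}$, where the sum is over all hops of $f$. Each context contributes exactly $1$ to $\sum_f\kappa_f$, so
$$
\sum_f(\kappa_f-1)\le2Kn^2N=2KS/n .
$$
At most $S/(1000h)$ flows therefore have $\kappa_f>\kappa$, and they have at most $S/1000$ visits. The flows that are not full have at most $(2h/\gamma)S\le S/1000$ visits.

Discard these two kinds of flows, and those whose vectors change in step $t$. Among the remaining flows, those with fewer than $h/50$ productive visits have at most $S/50$ productive visits in total. Call the others typical. They have at least $S/25-3S/1000-S/50>S/100$ productive visits, so there are at least $S/(100h)$ of them.

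{\em Properties.} Fix a typical $f$, and put $B_k=B^t_{f,k}=B^{t+1}_{f,k}$. Then (\ref{eq-B}) holds for $B_k$ with the waits $W^{t+1}$. At a productive visit, $X_k\ge B_k$ and $W^{t+1}_{f,k}\ge X_k/\lambda$. Together with Lemma~\ref{lm-del}(a), this gives (a).

For (b), charge each visit in question to a hop $i$ that attains the minimum in (\ref{eq-B}). Suppose that the visits $k_1<\dots<k_s$ are charged to $i$. Since $i<2k_1$, the first $s-1$ of them contribute to $w_f(i,k_s)$. Hence
$$
m_{f,i}\,(s-1)\,\theta/\lambda\le m_{f,i}\,w_f(i,k_s)<B_{k_s}\le2\theta .
$$
As $m_{f,i}<\lambda$, this gives $s<1+2\lambda/m_{f,i}\le3\lambda/m_{f,i}$. Summing over $i$ gives at most $3\lambda\kappa_f\le3\lambda\kappa$ visits.

For (c), note that $w_f(i,k)$ is non-decreasing in $k$. So $B_{k+1}<B_k$ is possible only if $m_{f,2k}<\lambda$ or $m_{f,2k+1}<\lambda$. At most $\lambda\kappa_f$ hops $i$ have $m_{f,i}<\lambda$.

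\section{Proof of Lemma \ref{lm-mix}}

We count guided walks by the usual operator norm argument for walks on expanders \cite{HLW06}, and then choose the bijections at random.

{\em A norm bound.} For a set $A$ of turns at nodes of $V$, let $M_A$ be the $U\times U$ matrix whose entry $(a,a')$ counts the turns $a\to v\to a'$ in $A$. For the set of all these turns, the row and column sums are $n^2$, so the spectral norm is $n^2$. We claim that
\begin{equation}\label{eq-norm}
\|M_A\|\le\eta n^2\quad\text{if }|A|\le\delta n^2N,\qquad\text{where }\eta=5\delta^{1/4}+4/\sqrt n .
\end{equation}
Let $Z$ be the set of nodes of $V$ with more than $\sqrt\delta\,n^2$ turns in $A$. Then $|Z|\le\sqrt\delta\,N$. Split $A$ into the turns $A'$ at nodes of $Z$ and the remaining turns $A''$.

The biadjacency matrix of the $D$-regular graph is $D/N$ times the all-ones matrix, plus a matrix of norm at most $2\sqrt D$. Its columns indexed by $Z$ thus form a matrix of norm at most $D\delta^{1/4}+2\sqrt D\le4n\delta^{1/4}+4\sqrt n$. Entry by entry, the non-negative matrix $M_{A'}$ is at most the product of this matrix with the matrix of slow links from $Z$ to $U$, whose norm is at most $n$. So $\|M_{A'}\|\le(4\delta^{1/4}+4/\sqrt n)n^2$.

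For vectors $x$ and $y$, two applications of the Cauchy--Schwarz inequality give
$$
x^{\top}M_{A''}\,y\le\sum_{v\notin Z}\delta^{1/4}n\Big(\sum_{a\to v}x_a^2\Big)^{1/2}\Big(\sum_{v\to a'}y_{a'}^2\Big)^{1/2}\le\delta^{1/4}n^2\|x\|\,\|y\| .
$$
This proves (\ref{eq-norm}). Fix $\delta$ small enough, and take $n$ large enough, that $\eta\le2^{-1200}$.

{\em Counting guided walks.} Fix $A_1,\dots,A_b$. There are at most $2^h\binom{2h}{h}\le8^h$ admissible sequences $(\beta_k)$, and at most $2^h$ choices for the set of indices $k$ at which the turn lies in $A_{\beta_k}$. For each choice, the number of walks is at most the sum of the entries of a product of $h$ matrices. All of them have norm at most $n^2$, and at least $h/100$ have norm at most $\eta n^2$. The number $\nu$ of guided walks therefore satisfies
$$
\nu\le16^h\,N\,n^{2h}\,\eta^{h/100}\le16^h\,N\,n^{2h}\,2^{-12h}.
$$

{\em Random bijections.} Choose the bijections independently and uniformly. One bijection takes prescribed values at $s$ given arguments with probability at most $(n-s)!/n!\le(3/n)^s$. The last inequality holds because the geometric mean of $n,\dots,n-s+1$ is at least $(n!)^{1/n}\ge n/3$.

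A full route prescribes $2h-3$ values of the bijections. Different routes prescribe them at different arguments, since they share no path of three links. Let $L=\lceil S/(100h)\rceil$. The probability that at least $L$ full routes are guided, for some way of cutting the closed walks, is at most
\begin{align*}
\frac{\nu^L}{L!}\Big(\frac3n\Big)^{(2h-3)L}
&\le\Big[\frac{3\nu}{L}\Big(\frac3n\Big)^{2h-3}\Big]^L\\
&\le\Big[\frac{100h}{9}\,144^h\,2^{-12h}\Big]^L
\le\Big(\frac{1728}{4096}\Big)^{hL}.
\end{align*}
Here we used $Nn^3=S\le100hL$ and $100h/9\le12^h$.

There are at most $2^{bn^2N}\le2^{S/100}\le2^{hL}$ choices of $A_1,\dots,A_b$. Since $2\cdot1728<4096$, some choice of the bijections works for all of them.

\section{Proof of Theorem \ref{th-main}(ii) and (iii)}\label{app-lower}

{\em Part (ii).} The line network of Section~\ref{sec-3} gives $T\ge Hu$. By decreasing $c$, we may therefore assume that $z$ exceeds a large absolute constant. Then $H$ and $n/K$ do too, and Section~\ref{sec-5} applies. Take any bijections, and put
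$$
h=\lfloor H/2\rfloor,\qquad J=\Big\lfloor\frac{h}{300\lambda\kappa}\Big\rfloor,\qquad\Lambda=\frac{h\,2^J}{200\lambda}.
$$
Suppose that some configuration has worst-case latency at most $\Lambda$, and consider a typical flow. A productive visit with $2^j\le B_k<2^{j+1}$ has $X_k\ge2^j$, so it is counted by Lemma~\ref{lm-typ}(b) with $\theta=2^j$. Hence at most $3\lambda\kappa J\le h/100$ productive visits have $B_k<2^J$. At least $h/100$ productive visits thus have $X_k\ge2^J$. Their values sum to at least $2\lambda\Lambda$, which contradicts Lemma~\ref{lm-typ}(a).

So $T\ge\Lambda=uh\,2^J/(2\cdot10^5)$. Finally, $h\ge H/3$ and
$$
\frac h\kappa\ge\frac12\min\Big\{h,\frac{n}{2000K}\Big\}\ge\frac{\min\{H,n/K\}}{4000}.
$$
This gives $J\ge z/(1.2\cdot10^9)-1$, and (ii) follows.

{\em Part (iii).} Put $h=\lfloor\min\{H,n/K\}/2\rfloor$ and $b=4K/\delta+1$. Then $\kappa\le1001$. If $K\le cz$ for a small enough absolute constant $c$, the assumptions of Section~\ref{sec-5} hold, and
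\begin{equation}\label{eq-small}
3\lambda\kappa b\le h/100 .
\end{equation}
In particular, $b\le n/100$. Let $\Lambda$ be arbitrary, and use the bijections of Lemma~\ref{lm-mix}. Suppose that some configuration has worst-case latency at most $\Lambda$, and apply Lemma~\ref{lm-typ}.

List all pairs that consist of a turn and a value $X_{f,k}$ occurring in that turn. There are at most $4Kn^2N$ pairs. Sort them by value, and call the value of every $\lceil\delta n^2N\rceil$-th pair a {\em threshold}. There are at most $b-1$ thresholds. Removing them from the real line leaves at most $b$ open intervals, each containing the values of fewer than $\delta n^2N$ pairs. Let $A_\beta$ be the set of turns that have a value in the $\beta$-th interval from the left, and let any remaining sets be empty. Then $|A_\beta|\le\delta n^2N$.

Consider a typical flow. Let $\beta_k$ be one plus the number of distinct thresholds smaller than $B_k$. By Lemma~\ref{lm-typ}(c), this sequence decreases at most $\lambda\kappa$ times, each time by less than $b$. With $\beta_0=0$ and (\ref{eq-small}),
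$$
\sum_{k=1}^h|\beta_k-\beta_{k-1}|\le b+2\lambda\kappa b\le h .
$$
By Lemma~\ref{lm-typ}(b) and (\ref{eq-small}), the interval $[B_k,X_k]$ contains a threshold for at most $h/100$ productive visits. At each of the other productive visits, $X_k$ lies in the $\beta_k$-th open interval, so the turn of that visit belongs to $A_{\beta_k}$. There are at least $h/100$ such visits. The route is therefore guided.

Thus at least $S/(100h)$ full routes are guided, which contradicts Lemma~\ref{lm-mix}. Every configuration of this network hence has worst-case latency above $\Lambda$. Since $\Lambda$ was arbitrary, $T=\infty$.

\section{Proofs of Corollaries \ref{cor-1} and \ref{cor-2}}

Corollary~\ref{cor-1} is Theorem~\ref{th-main}(iii) with $K=1$, together with the remark at the end of Appendix~\ref{app-amp}.

For Corollary~\ref{cor-2}, write $\mu=\min\{uH,\sqrt{un}\}$. Whenever a value of $K$ chosen below exceeds $n$, we use $K=n$ and $T(n,n,H,u)=Hu$ instead.

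(a) The choice $K=\max\{2,\lceil24\mu\rceil\}$ satisfies the condition of Theorem~\ref{th-main}(i). If $K\le c\mu$, then $K\le cuH$ and $K\le c\,un/K$, so Theorem~\ref{th-main}(iii) applies.

(b) Take $R_0=\max\{576,1/c\}$ and $c_0=c/3$. For $K=\lceil28un/\ln R\rceil$, we have $z\le(\ln R)/28$ and $K\ge28\ln R\ge\max\{2,24z\}$. Theorem~\ref{th-main}(i) gives $T\le24\sqrt R\,Hu\le R\,Hu$. Conversely, if $T\le R\,Hu$, Theorem~\ref{th-main}(ii) gives $z\le(2/c)\ln R<uH$. Hence $z=un/K$, and $K\ge c\,un/(2\ln R)$.

\end{document}
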